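\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Piv}{\operatorname{Piv}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{On the Monotone Complexity of Model RB in the Scaling Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model RB is a random constraint satisfaction model with $n$ variables, domain size $d=n^\alpha$ and constraints of arity $k$. We study monotone circuits of unrestricted depth that read the tables of legal tuples and try to decide satisfiability. A circuit may depend on the scopes of the constraints, but not on their tightness. For $(k-1)\alpha>4$ we give an explicit $\beta^*>0$ with the following property. At almost every tightness in the scaling window, a circuit of size $d^{\beta n}$ with $\beta<\beta^*$ does asymptotically no better than the best guess that ignores the tables. Conversely, size $d^{(\gamma_k+o(1))n}$ suffices near the threshold, where $\gamma_k=\max_{0\le x\le1}(x-x^k)$ is the exponent of plain backtracking. The gap $\gamma_k-\beta^*$ is at most $4/\alpha$ and tends to $0$ as $k\alpha\to\infty$. For fixed $\alpha$ and $k\to\infty$, the lower bound approaches the exponent $1$ of exhaustive search. For every $\alpha>1/k$ we prove a weaker lower bound $\exp(n^{\Omega(1)})$. The main tool is a lemma showing that any monotone Boolean function can be made to have low sensitivity at one density while hardly being changed at a slightly higher density.
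\end{abstract}
\maketitle

\section{Introduction}

An instance of the constraint satisfaction problem (CSP) consists of variables with finite domains and of constraints. Each constraint has a scope, which is a set of variables, and a table of legal tuples of values for that scope. The instance is satisfiable if some assignment uses only legal tuples. With $n$ variables and domain size $d$, exhaustive search decides this by trying $d^n$ assignments.

Experiments have long indicated that random instances are hardest near the transition from satisfiability to unsatisfiability \cite{CKT,MZK}. For finite $n$ the transition occupies a \emph{scaling window}, the range of the control parameter in which the probability of satisfiability lies between $\delta$ and $1-\delta$. Outside the window the parameter predicts the answer, so it is inside the window that the decision problem is of interest. The window of random 2-SAT was found in \cite{BBC}, but 2-SAT is easy on all instances.

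Model RB was introduced by Xu and Li \cite{XL}, who located its threshold exactly; their conditions were later relaxed in \cite{LXZ}. Zhao, Xu and Zheng \cite{ZXZ} bounded its scaling window, in terms of both the number of constraints and their tightness $p$. Their reason for choosing this model was that its instances appear to be hard. The evidence includes exponential lower bounds for tree-like resolution \cite{XL2} and experiments on random and forced satisfiable instances \cite{XBHL}. Xu and Zhou \cite{XZ} have argued, under an assumption on how algorithms work, that the model requires exhaustive search. A lower bound on proofs, however, does not exclude a fast method that gives the right answer on most instances without proving it.

In this paper we exclude such methods among monotone circuits, and we nearly determine the size that these circuits need. Satisfiability is a monotone function of the tables. Local consistency algorithms and dynamic programming over tree decompositions are monotone computations, and we show that plain backtracking can be made monotone too.

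Lower bounds for monotone circuits go back to Razborov \cite{Raz} and Alon and Boppana \cite{AB}. For recent bounds see \cite{CKR,BM,Rao,She}, and for constraint problems with random scopes see \cite{FPPR,HP}. These results use specially chosen positive and negative inputs, so they do not apply to the random instances of a given model. The closest earlier work is by Rossman. In \cite{R14} he proved that monotone circuits need size $n^{k/4}$ to detect $k$-cliques in random graphs at two sufficiently separated threshold densities, and he gave a nearly matching upper bound based on \cite{Am}. In \cite{R15} he obtained correlation bounds at a single density for monotone circuits of logarithmic depth. The argument of \cite{R14} needs the edges added between the two densities to contain large parts of a clique by themselves. The window of model RB can be as narrow as $1/(n\ln n)$, and the tuples added across it are then far too few to satisfy the constraints on a linear number of variables.

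Our main result is that, for $(k-1)\alpha>4$, a monotone circuit needs size $d^{(\beta^*-o(1))n}$ in order to be correlated with satisfiability on a positive fraction of the window. Here $\beta^*>0$, and
\[
\beta^*\ \ge\ \max\Big\{\gamma_k-\frac4\alpha,\ \ 1-6\sqrt{\frac{1+1/\alpha}{k}}\Big\},
\qquad \gamma_k=\Big(1-\frac1k\Big)k^{-1/(k-1)} .
\]
Size $d^{(\gamma_k+o(1))n}$ is sufficient near the threshold. Thus the optimal exponent for binary constraints tends to $1/4$ as $\alpha\to\infty$. For large arity, monotone circuits require nearly exhaustive search on average, with no unproved assumption. As far as we know, these are the first average-case lower bounds for model RB against circuits of unrestricted depth.

The new ingredient is a smoothing lemma for arbitrary monotone functions (Lemma \ref{smooth}), which takes the place of the sunflower lemma in Razborov's approximation method. Its proof combines a minimum cut with the convexity of entropy along a maximum entropy interpolation. Convexity of this kind is known from the theory of Schr\"odinger bridges \cite{Con,Sam}; we prove the form that we need. Passing from low sensitivity to a lower bound through patterns of intermediate size follows Rossman \cite{R08,R14}.

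Section 2 describes the model and the circuits. The results are stated in Section 3 and proved in Section 4. Section 5 concludes.

\section{Model RB}

Fix an integer $k\ge2$ and constants $\alpha,r>0$. There are $n$ variables with domain $[d]$, where $d=\lceil n^\alpha\rceil$, and $m=\lceil rn\ln n\rceil$ constraints. An instance is generated in two steps.

\smallskip
\emph{(1) Choose the scopes $\Gamma=(S_1,\dots,S_m)$ independently and uniformly among the $k$-subsets of $[n]$.}

\emph{(2) For each constraint independently, declare a uniformly random set of $q$ of its $d^k$ tuples illegal. The tightness is $p=q/d^k$.}
\smallskip

Put $p_{cr}=1-e^{-\alpha/r}$.

\begin{theorem}[\cite{XL}]\label{xuli}
Suppose that $\alpha>1/k$ and $ke^{-\alpha/r}\ge1$. The probability of satisfiability tends to $1$ for fixed $p<p_{cr}$ and to $0$ for fixed $p>p_{cr}$.
\end{theorem}

We say that \emph{almost every} $\Gamma$ has a property if step (1) produces it with probability $1-o(1)$. All other probabilities are taken with $\Gamma$ fixed, and $n$ is always assumed to be large.

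Let $X$ be the set of pairs $(i,\tau)$ with $i\in[m]$ and $\tau\in[d]^{S_i}$, and let $N=|X|=md^k$. We identify an instance with its set $G\subseteq X$ of legal pairs. For an assignment $\sigma$ and $F\subseteq[m]$, put
\[
M_\sigma(F)=\{(i,\sigma|_{S_i}):i\in F\},\qquad M_\sigma=M_\sigma([m]).
\]
Let $\Sat(G)=1$ if $G$ contains some $M_\sigma$, and $\Sat(G)=0$ otherwise. We write $G_q$ for the outcome of step (2), with the convention that $G_q=X$ for $q\le0$. The \emph{forced satisfiable} instance $\widehat G_q$ of \cite{XBHL} is obtained by choosing $\sigma$ uniformly and then choosing the $q$ illegal tuples of each constraint outside $M_\sigma$.

For fixed $0<\delta<1/2$, the scaling window of $\Gamma$ is
\[
W_\Gamma(\delta)=\{q:\ \delta\le\Pr(\Sat(G_q)=1)\le1-\delta\}.
\]

A \emph{circuit} has one input for each element of $X$. It may use constants, AND and OR gates of fan-in two, and NOT gates. Its size is its number of gates, and it is \emph{monotone} if it has no NOT gate. A circuit may depend on $\Gamma$ in any way, so all preprocessing of the scopes is free.

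\section{Main results}

For $1\le j\le k-1$, put
\[
\varphi_j(x)=\Pr(\mathrm{Bin}(k,x)>k-j),\qquad
\lambda_j(u)=\sup_{0<x\le u}\frac{\varphi_j(x)}{x}.
\]
In particular $\varphi_1(x)=x^k$. The two exponents are
\begin{equation}\label{beta}
\begin{split}
\gamma_k&=\max_{0\le x\le1}(x-x^k),\\
\beta^*&=\max_{1\le j\le k-1}\ \sup_{0<u<1}\ u\Big(1-\frac4{j\alpha}-\min(j,2)\,\lambda_j(u)\Big).
\end{split}
\end{equation}

\begin{theorem}\label{lower}
Suppose that $(k-1)\alpha>4$ and $0<\beta<\beta^*$. There is $\nu>0$ such that the following holds for almost every $\Gamma$. Let $C$ be a circuit of size at most $d^{\beta n}$ with at most $\nu\log_2n$ NOT gates. Then all but at most $n^{-1-\nu}d^k$ of the integers $0\le q\le(p_{cr}+\nu)d^k$ satisfy
\begin{equation}\label{main}
|\Cov(C(G_q),\Sat(G_q))|\le n^{-\nu},\qquad
|\E C(\widehat G_q)-\E C(G_q)|\le n^{-\nu}.
\end{equation}
\end{theorem}

\begin{theorem}\label{upper}
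For every $\gamma>\gamma_k$ there is $\nu>0$ such that the following holds for almost every $\Gamma$. Some monotone circuit of size at most $d^{\gamma n}$ accepts all satisfiable instances and, for every $q\ge(p_{cr}-\nu)d^k$, computes $\Sat(G_q)$ with probability at least $1-d^{-\nu n}$.
\end{theorem}

A weaker lower bound holds for all the domain sizes covered by Theorem \ref{xuli}.

\begin{theorem}\label{all}
Suppose that $\alpha>1/k$. There is $\nu>0$ such that the conclusion of Theorem \ref{lower} holds with $\exp(n^\nu)$ in place of $d^{\beta n}$.
\end{theorem}

\begin{corollary}\label{window}
Fix $0<\delta<1/2$.

\textup{(a)} In the setting of Theorem \ref{lower} or Theorem \ref{all}, each circuit $C$ satisfies
\[
\Pr(C(G_q)\ne\Sat(G_q))\ge\delta-o(1)
\]
for all but a fraction $o(1)$ of the values $q\in W_\Gamma(\delta)$.

\textup{(b)} Suppose that $(k-1)\alpha>4$ and $ke^{-\alpha/r}\ge1$, and let $q$ be uniform in $W_\Gamma(\delta)$. For almost every $\Gamma$, the least size of a monotone circuit that computes $\Sat(G_q)$ with error probability at most $\delta/2$ lies between
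\[
d^{(\beta^*-o(1))n}\quad\text{and}\quad d^{(\gamma_k+o(1))n}.
\]
\end{corollary}

\begin{remark}
We check the stated properties of $\beta^*$. Since $\lambda_j(u)\le\binom k2u$, taking $j=k-1$ and $u$ small gives $\beta^*>0$ when $(k-1)\alpha>4$. Taking $j=1$ gives $\beta^*\ge\gamma_k-4/\alpha$.

If $j<k/2$ and $u=1-2j/k$, Chebyshev's inequality gives $\lambda_j(u)\le2/j$. With $\kappa=(1+1/\alpha)/k$ this yields $\beta^*\ge1-2j/k-4k\kappa/j$. For $\kappa\le1/36$ the choice $j=\lceil k\sqrt{2\kappa}\rceil$ gives $\beta^*\ge1-6\sqrt\kappa$, and for larger $\kappa$ this bound is trivial. As $\gamma_k<1$, the two estimates together show that $\gamma_k-\beta^*\to0$ whenever $k\alpha\to\infty$.
\end{remark}

\begin{remark}
For one value of $q$, all instances have the same number of legal tuples. On such inputs any circuit can be made monotone at polynomial cost, by the theorem of Berkowitz on slice functions (see \cite{Val}). Removing the exceptional values of $q$ from Theorem \ref{lower} would therefore give an exponential lower bound for unrestricted circuits.
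\end{remark}

\section{Proof of the results}

The first two lemmas concern an arbitrary set $X$ of size $N\ge3$. Let $\mu_a$ be the uniform distribution on its $a$-subsets. Entropy $H$ and mutual information $I$ use natural logarithms. The \emph{deficiency} of a random $a$-subset $z$ is
\[
\df(z)=\ln\binom Na-H(z)\ge0 .
\]
If the law of $z$ is at most $e^\Delta\mu_a$ pointwise, then $\df(z)\le\Delta$. For a monotone Boolean function $f$ on subsets of $X$, the set of \emph{pivotal} elements of $z$ is
\[
\Piv_f(z)=\{\xi\in z:\ f(z)=1,\ f(z\setminus\{\xi\})=0\}.
\]

\begin{lemma}\label{persist}
Let $x\subseteq y$ be random subsets of $X$ of fixed sizes $a$ and $a+T$, with $\df(x)+\df(y)\le\Delta$, where $\Delta\ge1$. Let $f$ be monotone with $f(y)=0$ almost surely. If $1\le\ell\le T^2/(18N\Delta)$ and $V$ is a uniform $\ell$-subset of $X\setminus x$, then $\Pr(f(x\cup V)=0)\ge1/2$.
\end{lemma}

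\begin{proof}
Note that $\ell\le T/18$. Consider random chains $z_0\subset z_1\subset\dots\subset z_T$, with $z_i=z_{i-1}\cup\{\xi_i\}$, in which $z_0$ has the law of $x$ and $z_T$ has the law of $y$. Their laws form a nonempty compact convex set, so exactly one of them has maximum entropy. We use that one.

By uniqueness, its law is unchanged when two consecutive elements $\xi_{i+1},\xi_{i+2}$ are interchanged. It is also a Markov chain, because the Markov chain with the same laws of consecutive pairs has at least as much entropy.

Put $D_i=\df(z_i)$, and for $0\le i<T$ put
\begin{align*}
\Phi_i&=\ln(N-a-i)-H(\xi_{i+1}\mid z_i),\\
\Psi_i&=\ln(a+i+1)-H(\xi_{i+1}\mid z_{i+1}).
\end{align*}
Both are nonnegative. Computing $H(z_i,z_{i+1})$ in two ways gives
\begin{equation}\label{step}
D_{i+1}-D_i=\Phi_i-\Psi_i ,
\end{equation}
an identity valid for every random chain. The Markov property and the symmetry give
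\begin{align*}
\Phi_{i+1}-\Phi_i&=I(\xi_{i+1};\xi_{i+2}\mid z_i)+\ln\Big(1-\frac1{N-a-i}\Big),\\
\Psi_i-\Psi_{i+1}&=I(\xi_{i+1};\xi_{i+2}\mid z_{i+2})+\ln\Big(1-\frac1{a+i+2}\Big).
\end{align*}

Suppose that $\xi,\xi'$ have the same law on a set of size $w$ and are always distinct. Let $c\ge1/w$ be the probability that two independent samples from this law coincide. The joint law is supported on an event of probability $1-c$ under the product law, so $I(\xi;\xi')\ge-\ln(1-c)$. Also $\ln w-H(\xi)\le\ln(wc)\le wc-1$. Hence
\[
I(\xi;\xi')+\ln\Big(1-\frac1w\Big)\ge c-\frac1w\ge\frac{\ln w-H(\xi)}w .
\]
Applied conditionally, this shows that $\Phi_{i+1}-\Phi_i\ge\Phi_i/N$ and $\Psi_i\ge\Psi_{i+1}$. So $\Phi_i$ is nondecreasing, and by \eqref{step},
\[
D_{i+1}-2D_i+D_{i-1}\ge\Phi_{i-1}/N\qquad(0<i<T).
\]
Multiply by $\min(i,T-i)$ and sum. With $h=\lceil T/2\rceil$ we obtain
\[
\Delta\ge D_0+D_T-D_{\lfloor T/2\rfloor}-D_h
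\ge\frac{\Phi_{h-1}}N\sum_{i=h}^{T-1}(T-i)\ge\frac{T^2\Phi_{h-1}}{9N}.
\]

Compare $(z_0,\dots,z_\ell)$ with the chain that starts from $x$ and adds uniformly random new elements. The relative entropy of the first with respect to the second is $\sum_{i<\ell}\Phi_i\le9\ell N\Delta/T^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $z_\ell\subseteq z_T$, we have $f(z_\ell)=0$ almost surely, and the lemma follows.
\end{proof}

\begin{lemma}[Smoothing]\label{smooth}
Let $b\le N$ be a positive integer, $t>0$ and $L\ge\ln N$. For every monotone $h$ there is a monotone $f\ge h$ such that $\mu_b(f\ne h)\le e^{-L}$ and
\[
\mu_a\big(|\Piv_f|\ge432(NL/t)^2\big)\le e^{-L}\qquad\text{for all }a\le b-t .
\]
\end{lemma}

\begin{proof}
Choose a monotone $f\ge h$ that minimizes
\[
Ne^L\mu_b(f=1)-\sum_{i=0}^{b-1}\mu_i(f=1).
\]
Comparison with $h$ gives $\mu_b(f\ne h)\le e^{-L}$.

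Fix $1\le a\le b-t$. Let $\mathcal A$ be a family of $(a-1)$-sets on which $f=0$. Let $\mathcal A'$ be the family of $b$-sets on which $f=0$ and which contain a member of $\mathcal A$. Changing $f$ to $1$ on all supersets of members of $\mathcal A$ cannot decrease the objective, so
\[
\mu_{a-1}(\mathcal A)\le Ne^L\mu_b(\mathcal A').
\]
By the max-flow min-cut theorem, there is a Markov kernel $Q$ that sends each $(a-1)$-set $x$ with $f(x)=0$ to a $b$-set $y\supseteq x$ with $f(y)=0$, and satisfies
\begin{equation}\label{flow}
\sum_{x:f(x)=0}\mu_{a-1}(x)Q(x,y)\le Ne^L\mu_b(y)\qquad\text{for all }y.
\end{equation}

Put $s=432(NL/t)^2$ and $\ell=\lfloor t^2/(108NL)\rfloor$. If $\ell=0$, then $s>N$ and there is nothing to prove. Otherwise $\ell\ge t^2/(216NL)$. Suppose that the $a$-sets with at least $s$ pivotal elements have $\mu_a$-measure greater than $e^{-L}$. Let $w$ be uniform among them, so that $\df(w)<L$.

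Choose $\xi$ uniformly in $\Piv_f(w)$, put $x=w\setminus\{\xi\}$, and draw $y$ from $Q(x,\cdot)$. Each value of $x$ has probability at most
\[
\frac{(N-a+1)e^L}{\binom Na}=\frac{ae^L}{\binom N{a-1}}\le\frac{e^{2L}}{\binom N{a-1}}.
\]
By \eqref{flow}, the law of $y$ is at most $e^{4L}\mu_b$. Lemma \ref{persist} applies with $\Delta=6L$ and $T=b-a+1$, and gives $\Pr(f(x\cup V)=0)\ge1/2$.

This event implies $\xi\notin V$. Conditioning on $\xi\notin V$ leaves the law of $(w,\xi)$ unchanged and makes $V$ a uniform $\ell$-subset of $X\setminus w$. So if $w=w_0\subset w_1\subset\dots\subset w_\ell$ is formed by adding uniformly random new elements, then $\xi\in\Piv_f(w_\ell)$ with probability at least $1/2$. Hence $\E|\Piv_f(w_\ell)|\ge s/2$. Since $f(w_0)=1$, the sets $\Piv_f(w_i)$ decrease with $i$. Thus $\E|\Piv_f(w_i)|\ge s/2$ for all $i\le\ell$.

Now apply \eqref{step} to this chain, for which $\Phi_i=0$. The element of $w_{i+1}\setminus w_i$ is not pivotal in $w_{i+1}$. Given $w_{i+1}$, it therefore has at most $a+i+1-|\Piv_f(w_{i+1})|$ possible values, so $\Psi_i\ge s/(2N)$. It follows that
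\[
L>\df(w_0)-\df(w_\ell)\ge\frac{\ell s}{2N}\ge L,
\]
which is a contradiction.
\end{proof}

We return to model RB. For $U\subseteq[n]$ and $1\le j\le k-1$, let
\[
E_j(U)=\{i\in[m]:\ |S_i\setminus U|<j\}.
\]
Call $\Gamma$ \emph{$\zeta$-typical} if, for all such $U$ and $j$ and with $x=|U|/n$,
\begin{equation}\label{typ}
|E_j(U)|\le m(\varphi_j(x)+\zeta x),\qquad |E_1(U)|\ge m(x^k-\zeta).
\end{equation}

\begin{lemma}\label{scopes}
Fix $\zeta>0$. Almost every $\Gamma$ is $\zeta$-typical, has maximum degree $O(\ln n)$, and has the property that any $\ell\le\sqrt n$ scopes cover at least $(k-1.1)\ell$ variables.
\end{lemma}

\begin{proof}
A scope can be generated as $k$ independent uniform variables conditioned on being distinct. So $|E_j(U)|$ is binomial with mean $\mu\le(1+O(1/n))m\varphi_j(x)=O(mx^2)$. It exceeds $\mu+y$ with probability at most $\exp(-\frac y2\ln(1+y/\mu))$. For $y=\zeta xm/2$ this is at most $(e/x)^{-cxm}$, where $c=c(k,\zeta)>0$. There are at most $(e/x)^{xn}$ sets of size $xn$, and $m/n\to\infty$. A union bound proves the first inequality of \eqref{typ}. The second fails for a given $U$ with probability $e^{-\Omega(m)}=o(2^{-n})$.

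The degree bound follows from Chernoff's inequality. Finally, with $v=\lfloor(k-1.1)\ell\rfloor$, the probability that some $\ell$ scopes lie within $v$ variables is at most
\[
\binom m\ell\binom nv\Big(\frac vn\Big)^{k\ell}\le\big(O(\ln n)(\ell/n)^{0.1}\big)^\ell .
\]
The sum over $1\le\ell\le\sqrt n$ is $o(1)$.
\end{proof}

From now on $\zeta>0$ is a small constant, $\sigma$ is a uniform assignment independent of the instance, and
\[
\varepsilon=n^{-1-\zeta},\qquad K=\lceil5\varepsilon d^k\rceil,\qquad \pi_C(q)=\E C(G_q).
\]
For monotone $C$ the function $\pi_C$ is nonincreasing. The next two lemmas say that adding a solution helps a small monotone circuit no more than adding $K$ random tuples to each table:
\begin{equation}\label{compare}
\E C(G_q\cup M_\sigma)\le\pi_C(q-K)+n^{-\zeta}\qquad\text{for all }q\le(p_{cr}+\zeta)d^k .
\end{equation}
This is trivial for $q\le K$, so both proofs assume $q>K$.

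\begin{lemma}\label{large}
Suppose that $(k-1)\alpha>4$ and $0<\beta<\beta^*$. If $\zeta$ is small enough and $\Gamma$ is $\zeta$-typical, then \eqref{compare} holds for every monotone circuit of size at most $2d^{\beta n}$.
\end{lemma}

\begin{proof}
Choose $j$ and $u$ in \eqref{beta} so that, with $A=1-4/(j\alpha)$ and $\lambda=\lambda_j(u)$,
\[
\beta_0:=u\big(A-\min(j,2)\lambda\big)>\beta .
\]
If $j=1$, take $u$ to be the maximizer of $\psi(x)=Ax-x^k$, so that $\beta_0=\psi(u)$. The constants in $O(\zeta)$ below do not depend on $\zeta$ or $n$.

Put $\rho=1-q/d^k+\varepsilon$, and let $G$ contain each element of $X$ independently with probability $\rho$. Since $\rho\ge e^{-\alpha/r}-\zeta$, we have
\begin{equation}\label{rho}
\rho^{-m}\le d^{(1+O(\zeta))n}.
\end{equation}
Let $b=\lceil(\rho+2\varepsilon)N\rceil\le N$, $t=\varepsilon N$, $L=n\ln^2n$ and $s=n^{4+3\zeta}$.

\smallskip
\emph{Step 1: approximating the gates.} Put $g^*=g$ for inputs and constants. For a gate $g=g_1\circ g_2$, where $\circ$ is AND or OR, let $g^*$ be the function given by Lemma \ref{smooth} for $h=g_1^*\circ g_2^*$. If $C^*$ is the function attached to the output, then
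\begin{equation}\label{neg}
\mu_b(C^*\ne C)\le2d^{\beta n}e^{-L}.
\end{equation}
As $k\alpha>4$, Hoeffding's inequality gives $\Pr(|G|>b-t)\le e^{-2\varepsilon^2N}\le e^{-L}$. Also $432(NL/t)^2+1\le s$. So every $f=g^*$ satisfies
\begin{equation}\label{sens}
\Pr(|\Piv_f(G)|+1>s)\le2e^{-L}.
\end{equation}

\emph{Step 2: critical sets.} Call a nonempty $F\subseteq[m]$ \emph{critical} for $f$ if it is minimal subject to $f(G\cup M_\sigma(F))=1$. In that case $M_\sigma(F)$ is disjoint from $G$, and all its elements are pivotal in $G\cup M_\sigma(F)$. Put $\omega=(1-\rho)/\rho$. The change of variable $G\mapsto G\cup M_\sigma(F)$ gives
\[
\Pr(F\text{ is critical for }f)\le\omega^{|F|}\Pr\big(M_\sigma(F)\subseteq\Piv_f(G)\big).
\]
For any $E\subseteq[m]$ we have $\sum_{F\subseteq E}\omega^{|F|}=\rho^{-|E|}$. By \eqref{rho} and \eqref{sens}, the probability that a given $g^*$ has a critical set in a class $\mathcal F$ is therefore at most $\Sigma(\mathcal F)+e^{-L/2}$, where
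\[
\Sigma(\mathcal F)=\max_{P\subseteq X,\ |P|+1\le s}\ \sum_{F\in\mathcal F}\omega^{|F|}\Pr(M_\sigma(F)\subseteq P).
\]

Call a sequence of constraints \emph{expanding} if each scope contains at least $j$ variables that are not in the earlier ones. Its \emph{span} is the union of its scopes. If the span has size $v$, then the length is at most $v/j$, and the tuples used by $\sigma$ on these constraints determine $v$ of its values. So for $|P|+1\le s$, summing over all expanding sequences $J$ with span of size $v$,
\begin{equation}\label{count}
\sum_J\Pr(M_\sigma(J)\subseteq P)\le d^{-v}\sum_{\ell\le v/j}|P|^\ell\le d^{-v}s^{v/j}\le d^{-(A-O(\zeta))v}.
\end{equation}
In each nonempty $F$ fix a maximal expanding sequence, and let $U(F)$ be its span. Maximality gives $F\subseteq E_j(U(F))$.

Call $F$ \emph{small} if $F\subseteq E_j(U)$ for some $U$ with $|U|\le un$. Subsets of small sets are small, and so are singletons. A set that is not small has $|U(F)|>un$. Define
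\begin{align*}
\mathcal F_1&=\{F\ne\emptyset:\ |U(F)|\le un\},\\
\mathcal F_2&=\{F\ne\emptyset:\ |U(F)|>un,\ F\text{ is a union of two small sets}\}.
\end{align*}

\emph{Step 3: estimating the two classes.} Group the members of $\mathcal F_1$ by their expanding sequences. For $|U|=v\le un$, \eqref{typ} and \eqref{rho} give $\rho^{-|E_j(U)|}\le d^{(\lambda+O(\zeta))v}$. Since $A-\lambda\ge\beta_0>\beta$, it follows from \eqref{count} that
\begin{equation}\label{F1}
\Sigma(\mathcal F_1)\le\sum_{v\ge1}d^{-(A-\lambda-O(\zeta))v}\le2d^{-\beta}.
\end{equation}
We claim that
\begin{equation}\label{F2}
\Sigma(\mathcal F_2)\le4^nd^{-(\beta_0-O(\zeta))n}.
\end{equation}
Each $F\in\mathcal F_2$ lies in $E_j(U_1)\cup E_j(U_2)$ for one of at most $4^n$ pairs with $|U_1|,|U_2|\le un$. This union has at most $2(\lambda+\zeta)um$ elements. By \eqref{rho} and \eqref{count}, one pair contributes at most $d^{-(Au-2\lambda u-O(\zeta))n}$. This proves \eqref{F2} for $j\ge2$.

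For $j=1$, take $U_1$ and $U_2$ to be the sets of variables that occur in the two small sets. Then $U(F)=U_1\cup U_2$. Let $U_1$, $U_2$ and $U_1\cap U_2$ have sizes $x_1n$, $x_2n$ and $x_0n$. By \eqref{typ},
\[
|E_1(U_1)\cup E_1(U_2)|\le m(x_1^k+x_2^k-x_0^k+3\zeta).
\]
So the pair contributes at most $d^{-(\psi(x_1)+\psi(x_2)-\psi(x_0)-O(\zeta))n}$. Put $x'=x_1+x_2-u$. As $|U_1\cup U_2|>un$, we have $0\le x_0<x'\le\min(x_1,x_2)$. The function $\psi$ is concave and increasing on $[0,u]$, so
\[
\psi(x_1)+\psi(x_2)\ge\psi(u)+\psi(x')\ge\beta_0+\psi(x_0).
\]
This completes the proof of \eqref{F2}.

\smallskip
\emph{Step 4: induction through the circuit.} By \eqref{F1} and \eqref{F2}, with probability at least $1-3d^{-\beta}$ no $g^*$ has a critical set in $\mathcal F_2$, and $C^*$ has none in $\mathcal F_1$. Assume this. We show that whenever $g(G\cup M_\sigma)=1$, there is a small $F$ with $g^*(G\cup M_\sigma(F))=1$.

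For an input or a constant, the empty set or a singleton will do. For $g=g_1\circ g_2$, the induction hypothesis and the inequality $g^*\ge g_1^*\circ g_2^*$ give a union $F'$ of two small sets with $g^*(G\cup M_\sigma(F'))=1$. Take a minimal $F\subseteq F'$ with this property. It is again a union of two small sets. If it were not small, it would be a critical set in $\mathcal F_2$. This completes the induction.

If $C(G\cup M_\sigma)=1$, we thus have a minimal small $F$ with $C^*(G\cup M_\sigma(F))=1$. All nonempty small sets lie in $\mathcal F_1\cup\mathcal F_2$, so $F$ is empty and $C^*(G)=1$. Monotonicity gives $\E C^*(G)\le\mu_b(C^*=1)+e^{-L}$. With \eqref{neg} we obtain
\[
\E C(G\cup M_\sigma)\le\mu_b(C=1)+4d^{-\beta}.
\]

\emph{Step 5: returning to model RB.} By Hoeffding's inequality, except with probability $me^{-2\varepsilon^2d^k}\le e^{-n}$, every table of $G$ has at least $d^k-q$ legal tuples. Except with the same probability, every table of a uniform $b$-set has at most $(\rho+4\varepsilon)d^k\le d^k-q+K$ legal tuples. Given their sizes, the tables are uniform and independent. Outside these events we can therefore couple $G_q$ inside $G$, and the uniform $b$-set inside $G_{q-K}$. This gives \eqref{compare} for $\zeta<\alpha\beta$.
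\end{proof}

For smaller domains we use the approximation method in its sunflower form, as in \cite{CKR}. We need the robust sunflower theorem \cite{ALWZ,BCW}, which states that there is an absolute constant $c$ with the following property. Let $0<\rho,\eta\le1/2$, and let $V$ contain each element independently with probability $\rho$. Every family of more than $(c\rho^{-1}\ln(\ell/\eta))^\ell$ sets of size $\ell\ge1$ has a subfamily of at least two sets, with intersection $T$, such that $T\cup V$ contains a member of the subfamily with probability at least $1-\eta$.

\begin{lemma}\label{smalld}
Suppose that $\alpha>1/k$. If $\zeta$ is small enough, then for almost every $\Gamma$ the inequality \eqref{compare} holds for every monotone circuit of size at most $\exp(n^\zeta)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be as in Lemma \ref{scopes}. Put $\theta=\min(1,\alpha,k\alpha-1)/4$, assume $\zeta\le\theta/50$, and put
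\[
b=\lceil n^\theta\rceil,\qquad w=\lceil n^{2\zeta}\rceil,\qquad \rho=b^{1.3-k},\qquad R=b^{k-1.2}.
\]
Choose independent uniform $b$-sets $B_v\subseteq[d]$ for $v\in[n]$. We may generate $\sigma$ uniformly in the box $B=\prod_vB_v$. Let $V$ contain each pair $(i,\tau)$ with $\tau\in\prod_{v\in S_i}B_v$ independently with probability $\rho$.

\smallskip
\emph{Step 1: replacing $M_\sigma$ by $V$.} Fix $G_q$ and $B$, and regard $z\mapsto C(G_q\cup z)$ as a monotone circuit on the tuples of the box. By Lemma \ref{scopes}, $\Pr(T\subseteq M_\sigma)\le b^{-(k-1.1)|T|}$ for $|T|\le2w$.

To each gate we attach a family of sets of size at most $w$, with at most $R^\ell$ members of each size $\ell$. The family accepts $z$ if $z$ contains one of its members. Inputs and constants are represented exactly. At an OR gate we start with the union of the two families, and at an AND gate with all pairwise unions of their members. This gives at most $4R^{2w}$ sets. While more than $R^\ell$ of them have some size $\ell$, we apply the sunflower theorem with $\eta=e^{-w^2}$ and replace the subfamily by its intersection. This is possible because $w^2=o(R\rho)$. Finally we discard the sets of size greater than $w$.

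Each replacement reduces the number of sets. So the replacements at one gate cause a new acceptance of $V$ with probability at most $4R^{2w}e^{-w^2}\le e^{-w}$. The discarding causes a new rejection of $M_\sigma$ with probability at most $\sum_{\ell>w}b^{-0.1\ell}\le e^{-w}$. The family at the output either contains the empty set, and then always accepts $V$, or accepts $M_\sigma$ with probability at most $\sum_{\ell\ge1}b^{-0.1\ell}$. In both cases, summing the errors over the gates gives
\begin{equation}\label{sprinkle}
\E C(G_q\cup M_\sigma)\le\E C(G_q\cup V)+O(b^{-0.1}).
\end{equation}

\emph{Step 2: hiding the box.} Put $K_0=\lceil2b^{1.3}\rceil\le K$. Form an instance $Y$ as follows. In each table take a uniform $K_0$-set $Z$ of tuples of the box, and add $d^k-q$ uniformly chosen other tuples. Except with probability $me^{-\Omega(K_0)}$, no table of $V$ has more than $K_0$ tuples, and then $G_q\cup V$ can be coupled inside $Y$.

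We bound the chi-square divergence $\chi^2$ of $Y$, with $B$ random, from $G_{q-K_0}$. Take a second independent box $B'$, with sets $Z'$, and put $y_v=|B_v\cap B'_v|$. If $T$ is one table of $G_{q-K_0}$, then for fixed $Z,Z'$,
\[
\frac{\Pr(Z\cup Z'\subseteq T)}{\Pr(Z\subseteq T)\Pr(Z'\subseteq T)}
\le(1-p)^{-|Z\cap Z'|}=\sum_{J\subseteq Z\cap Z'}\Big(\frac p{1-p}\Big)^{|J|}.
\]
Given the boxes, a set $J$ lies in $Z$ with probability at most $(K_0/b^k)^{|J|}$, and likewise for $Z'$. Averaging, and multiplying over the tables, gives
\[
1+\chi^2\le\E e^{\vartheta Q},\qquad Q=\sum_{i=1}^m\prod_{v\in S_i}y_v,\qquad
\vartheta=\frac p{1-p}\Big(\frac{K_0}{b^k}\Big)^2 .
\]

Tilt the law of $(y_v)$ by $e^{\vartheta'Q}$, where $0\le\vartheta'\le\vartheta$. Given the other coordinates, $y_v$ is hypergeometric, tilted by $e^{hy_v}$ with $0\le h=O(\vartheta b^{k-1}\ln n)=o(1)$. The size-biased version of a hypergeometric variable $y$ is stochastically at most $y+1$, so $\E ye^{hy}\le e^h\,\E y\,\E e^{hy}$. The conditional mean of $y_v$ is thus at most $2b^2/d$, and the tilted mean of $Q$ is at most $m(2b^2/d)^k$. Integrating over $\vartheta'$ gives
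\[
\ln(1+\chi^2)\le\vartheta m(2b^2/d)^k=O(mb^{2.6}/d^k)=o(n^{-\theta}).
\]
Hence $\E C(Y)\le\pi_C(q-K_0)+n^{-\theta/2}$. Together with \eqref{sprinkle}, this proves \eqref{compare}.
\end{proof}

The next lemma passes from an added solution to satisfiability itself. It needs no information about the number of solutions.

\begin{lemma}\label{satplant}
For every $\Gamma$, every monotone $C$ and $0\le q<d^k$, with $P=\E\Sat(G_q)$,
\[
P\,\pi_C(q+1)\le\E[C(G_q)\Sat(G_q)]\le P\,\E C(G_{q-K}\cup M_\sigma)+mp^K .
\]
\end{lemma}

\begin{proof}
Write $G=G_q$. For the upper bound we may assume $q>K$. Order all assignments uniformly at random, and let $\sigma^*$ be the first solution of $G$ if there is one. By symmetry under permutations of each domain, $\sigma^*$ is uniform given that it exists. Let $G'$ be an independent copy of $G_{q-K}$. In the argument of $C$, we replace the tables of $G$ one at a time by those of $G'\cup M_{\sigma^*}$, while $\Sat$ and $\sigma^*$ continue to refer to $G$. It suffices to show that each replacement lowers the expectation by at most $p^K$.

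For the $i$th replacement, condition on the order and on all other tables of $G$ and $G'$. Go in order through the assignments that satisfy the other constraints of $G$, and list without repetition the tuples $\tau_1,\tau_2,\dots$ that they use on $S_i$. Then $G$ is satisfiable exactly when some $\tau_h$ is legal, and the least such $h$ determines $\sigma^*$. The probability that $h$ exists and exceeds $K$ is at most $p^K$.

Given $h\le K$, the illegal tuples of $G$ in this table are $\tau_1,\dots,\tau_{h-1}$ together with a uniform set of $q-h+1$ tuples outside $\{\tau_1,\dots,\tau_h\}$. The illegal tuples of $G'$ outside $\{\tau_1,\dots,\tau_h\}$ number at most $q-K$, and are uniform given their number. So the $i$th table of $G$ can be coupled inside that of $G'\cup M_{\sigma^*}$. The upper bound follows by monotonicity.

For the lower bound, replace the tables in the argument of $C$ one at a time by those of an independent $G_{q+1}$. Given the other tables, satisfiability says that the $i$th table meets the list $\mathcal T=\{\tau_1,\tau_2,\dots\}$. Put $\ell=d^k-q$. It suffices to couple a uniform $(\ell-1)$-set inside a uniform $\ell$-set conditioned to meet $\mathcal T$.

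Let $y$ and $y'$ be the respective numbers of elements of these two sets in $\mathcal T$. Clearly $y'$ stochastically dominates $y$. Conditioning on the first legal $\tau_h$ shows that $y+1$ stochastically dominates $y'$. The quantile coupling therefore has $y\le y'\le y+1$. The larger set then has at least as many elements as the smaller one both inside and outside $\mathcal T$. Both sets are uniform given these numbers, so they can be nested.
\end{proof}

The last lemma simulates backtracking. Compare the constructions for cliques in \cite{Am,R14}; for linear hashing see \cite{ADM}. Let $\mathcal S_v(G)$ be the set of assignments to the first $v$ variables that satisfy all constraints with scope in $[v]$.

\begin{lemma}\label{back}
For every $\Gamma$ and $1\le R\le d^n$ there is a monotone circuit of size $2^{O(n)}R$ that accepts every satisfiable instance, and rejects every unsatisfiable instance with $\max_v|\mathcal S_v(G)|\le R$.
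\end{lemma}

\begin{proof}
Represent a partial assignment by its indicator vector in $\mathbb F_2^{[n]\times[d]}$. Choose independent uniform linear maps on this space: a map $h$ into $\mathbb F_2^w$, where $d^2R\le2^w<2d^2R$, and maps $h_1,\dots,h_{n^2}$ into $\mathbb F_2^{2n}$. Call the sets $\mathcal S_v\cap h^{-1}(y)$ with $0\le v<n$ \emph{buckets}.

Fix an instance with all $|\mathcal S_v|\le R$. A bucket with more than $2^n$ elements contains $n+1$ affinely independent vectors. Such a bucket exists with probability at most $nR^{n+1}2^{-wn}\le nd^{-n}$. Each $h_l$ is injective on a given set of at most $2^n$ vectors with probability at least $1/2$, and there are at most $nd^n$ nonempty buckets. So with probability at least $1/2$, every bucket is mapped injectively by some $h_l$. In that case call the maps \emph{good} for the instance.

A \emph{test} prescribes either the value of one $h_l$ or the value of one coordinate. There are $2^{O(n)}$ tests. Write $[u\mapsto c]$ for the test that coordinate $(u,c)$ equals $1$. We build gates $Y_v(y;T,T')$ with the intended meaning that some member of $\mathcal S_v\cap h^{-1}(y)$ passes both tests $T$ and $T'$. For $v=0$ they are constants.

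For $v\ge1$ and $c\in[d]$, let $e_c$ be the unit vector at $(v,c)$. By linearity, for each test $T$ there is a test $T_c$ that a vector $z$ passes exactly when $z+e_c$ passes $T$. For $l\le n^2$ and $a\in\mathbb F_2^{2n}$, abbreviate
\[
Z(T'')=Y_{v-1}\big(y+h(e_c);\ h_l=a,\ T''\big).
\]
Define $Y_v(y;T,T')$ to be
\[
\bigvee_c\bigwedge_l\bigvee_a\Bigg[Z(T_c)\wedge Z(T'_c)\wedge
\bigwedge_{i:\,\max S_i=v}\ \bigvee_{\tau:\,\tau_v=c}
\Big(x_{i,\tau}\wedge\bigwedge_{u\in S_i\setminus\{v\}}Z([u\mapsto\tau_u])\Big)\Bigg],
\]
where $x_{i,\tau}$ is the input for $(i,\tau)$.

By induction, a gate equals $1$ whenever its intended meaning holds: for each $l$, take $a$ to be the image under $h_l$ of the witness restricted to $[v-1]$. If the maps are good, the converse also holds by induction. Indeed, for an $l$ such that $h_l$ is injective on the bucket in question, all the terms $Z(\cdot)$ with the same $a$ describe the same partial assignment.

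The OR of all the gates $Y_n$ is a monotone circuit of size $2^{O(n)}R$. It accepts all satisfiable instances, and is correct whenever the maps are good. Take the AND of $N+1$ independent copies. A union bound over the at most $2^N$ instances shows that some choice of maps gives the required circuit.
\end{proof}

\begin{proof}[Proof of Theorems \ref{lower} and \ref{all}]
Take $\zeta$ as in Lemma \ref{large} or Lemma \ref{smalld} respectively, with $\zeta<k\alpha-1$ and $p_{cr}+\zeta<1$. Put $\nu=\zeta/4$, and let $0\le q\le(p_{cr}+\nu)d^k$.

First let $C$ be a monotone circuit satisfying \eqref{compare}. Since $K=n^{\Omega(1)}$, Lemma \ref{satplant} and \eqref{compare} give
\begin{equation}\label{cov}
|\Cov(C(G_q),\Sat(G_q))|\le\pi_C(q-2K)-\pi_C(q+1)+2n^{-\zeta}.
\end{equation}
The same bound holds for $|\E C(\widehat G_q)-\E C(G_q)|$, because
\[
\pi_C(q+1)\le\E C(\widehat G_q)\le\E C(G_q\cup M_\sigma).
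\]
Indeed, $\widehat G_q$ arises from $G_{q+1}$ by adding to each table the tuple of $\sigma$ if it is missing, and a random missing tuple otherwise. It also arises from $G_q\cup M_\sigma$ by deleting a random tuple outside $M_\sigma$ from each table that has grown.

Now let $C$ have $t\le\nu\log_2n$ NOT gates. We fix their values, as in \cite{AM}. Let $g_1,\dots,g_t$ be the inputs of the NOT gates in topological order, and let $g_{t+1}$ be the output. Read $g_1\dots g_{t+1}$ as a binary integer $z$, most significant digit first. For $1\le b<2^{t+1}$, with digits $b_1\dots b_{t+1}$, let $C_b$ be the indicator of $z\ge b$. Since $C$ is the parity of $z$,
\[
C=\sum_b(-1)^{b+1}C_b .
\]

Each $C_b$ has a monotone circuit with at most $t+1$ more gates than $C$. To see this, replace the $i$th NOT gate by the constant $1-b_i$, for every $i$. This preserves the digits of $z$ up to and including the first one that differs from the corresponding digit of $b$. So it preserves the outcome of the comparison with $b$, which is a monotone function of the digits computed by $t+1$ gates.

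Thus \eqref{cov} applies to every $C_b$. Both quantities in \eqref{main} are therefore at most $\Theta_q+4n^{\nu-\zeta}$, where
\[
\Theta_q=\sum_b\big(\pi_{C_b}(q-2K)-\pi_{C_b}(q+1)\big)\ge0 .
\]
The sum over $q$ telescopes, so $\sum_q\Theta_q\le2n^\nu(2K+1)$. The number of $q$ with $\Theta_q>n^{-\nu}/2$ is then at most $4n^{2\nu}(2K+1)=O(n^{-1-2\nu}d^k)$. All other values of $q$ satisfy \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $\gamma'$ with $\gamma_k<\gamma'<\min(\gamma,1)$, and apply Lemma \ref{back} with $R=d^{\gamma'n}$. The circuit has size at most $d^{\gamma n}$. If $\Gamma$ is $\nu$-typical and $p\ge p_{cr}-\nu$, then with $x=v/n$,
\[
\E|\mathcal S_v(G_q)|=d^v(1-p)^{|E_1([v])|}\le d^{(x-x^k+O(\nu))n}\le d^{(\gamma_k+O(\nu))n}.
\]
For small $\nu$, Markov's inequality shows that $\max_v|\mathcal S_v(G_q)|>R$ has probability at most $d^{-\nu n}$.
\end{proof}

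\begin{proof}[Proof of Corollary \ref{window}]
Let $P(q)=\E\Sat(G_q)$. It is nonincreasing, and $P(0)=1$. Since $P(q)\le d^n(1-p)^m$, the window lies below $(p_{cr}+o(1))d^k$. Deleting one random legal tuple from each table destroys a given solution with probability at most $m/(d^k-q)$. So $P(q)-P(q+1)=O(m/d^k)$ in this range, and
\[
|W_\Gamma(\delta)|=\Omega\Big(\frac{d^k}{n\ln n}\Big).
\]
The exceptional values of $q$ thus form a fraction $O(n^{-\nu}\ln n)$ of the window. For any other $q$ in the window, with $P=P(q)$ and $\pi=\pi_C(q)$,
\begin{align*}
\Pr(C(G_q)\ne\Sat(G_q))&=\pi(1-P)+(1-\pi)P-2\Cov(C(G_q),\Sat(G_q))\\
&\ge\min(P,1-P)-2n^{-\nu}.
\end{align*}
This proves (a) and the lower bound in (b).

Under the assumptions of (b), Theorem \ref{xuli} and Markov's inequality show that, for any fixed $\nu>0$ and almost every $\Gamma$, the window lies above $(p_{cr}-\nu)d^k$. The upper bound now follows from Theorem \ref{upper}.
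\end{proof}

\section{Conclusions}

Instances drawn from the scaling window of model RB are hard on average for monotone circuits whenever $\alpha>1/k$. For $(k-1)\alpha>4$ the size required is $d^{\Theta(n)}$. Under the conditions of Xu and Li, the exponent approaches that of plain backtracking as $k\alpha\to\infty$. The width of the window plays a direct part in the proof: a small circuit can succeed only on a set of tightness values of total length $n^{-1-\nu}$, while the window has length $\Omega(1/(n\ln n))$.

Two questions remain open. For fixed $k$ and $\alpha$ our exponents $\beta^*$ and $\gamma_k$ do not coincide. We have also not obtained the order $d^{\Omega(n)}$ for $1/k<\alpha\le4/(k-1)$, a range that includes the binary instances commonly used as benchmarks.

\end{document}
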